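\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\st}{st}

\title{Polynomial Programming over Linearly Ordered Fields:\\
A Classification of Attainment in Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

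\begin{document}
\maketitle

\begin{abstract}
Over any linearly ordered field, a quadratic function that is bounded from below on a non-empty polyhedron has a minimizer. We extend this theorem to a classification covering every degree. The same statement holds for cubic functions if and only if the natural valuation of the field is henselian, its residue field is real closed, and its value group is divisible by $6$. In particular, it holds over many fields that are not real closed. For convex objectives of degree at most $d$, where $d\ge3$, the criterion is the same with $(d-1)!$ in place of $6$. For general objectives of degree four or more, attainment on boxes characterizes the real closed fields. Over the fields with cubic attainment, boundedness of a cubic program is decidable in a singly exponential number of field operations. Over a suitable other ordered field it is undecidable in the Blum--Shub--Smale model. Two consequences concern the real numbers. Every real algebraic number is a coordinate of the minimizer of a strictly convex rational cubic program, yet the optimal value of a cubic program depending rationally on one parameter has all its Puiseux exponents in $\Z[1/6]$.
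\end{abstract}

\section{Introduction}

Existence theory for nonlinear programming begins with the theorem of Frank and Wolfe~\cite{FW}: a real quadratic function with a finite infimum on a polyhedron attains that infimum. Eaves~\cite{Eaves} later treated the problem by complementary pivoting. Over $\R$ the role of the degree is well understood. Andronov, Belousov and Shironin~\cite{ABS} extended the theorem to cubic objectives, and Klatte~\cite{Klatte} gave a detailed proof. The theorem fails in degree four, but it holds for convex polynomials of any degree~\cite{BK}. Recent extensions admit one convex polynomial constraint~\cite{LLP} or integer variables~\cite{DS}. All of these extensions take the real numbers as the ground field.

The statements themselves make sense over any linearly ordered field (LOF). Plutenko~\cite{Plutenko} proved that the quadratic theorem holds over all of them, a result he calls the generalized Eaves' theorem, and gave a decision procedure in the Blum--Shub--Smale (BSS) model~\cite{BSS}. He also observed that no higher degree is possible for all LOFs at once, since $x^3-6x$ has no minimum on $[0,3]\cap\Q$. Irrational solutions of cubic problems are studied further in~\cite{AZ,BDH}. In the other direction, the Tarski--Seidenberg principle carries the cubic and convex theorems to every real closed field. To our knowledge, the fields over which these two theorems hold have not been determined, and no example other than a real closed field has been given.

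The closest results of this kind concern one variable and unrestricted degree. Gamboa~\cite{Gamboa} showed that an LOF is real closed exactly when every univariate polynomial attains a maximum on every closed bounded interval. Brown, Craven and Pelling~\cite{BCP} showed that Rolle's theorem for polynomials holds exactly in the ordered fields that have a henselian valuation with real closed residue field and value group divisible by all odd integers. Gamboa's theorem suggests that cubic attainment in arbitrarily many variables should force real closedness. We show that it does not, and that the true criterion has the form found in~\cite{BCP}.

\medskip
\noindent\textbf{Our Contribution.}
We determine, for each degree, the LOFs over which a lower bound guarantees a minimizer (Theorems~\ref{thm:main} and~\ref{thm:convex}). Call an LOF \emph{almost real closed} if its natural valuation is henselian with real closed residue field, and write $\Gamma$ for its value group. The answer is as follows.

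\begin{center}
\begin{tabular}{lll}
\hline
Objectives & Feasible sets & Fields with attainment\\
\hline
degree $\le2$ & polyhedra or boxes & all\\
degree $\le3$ & polyhedra or boxes & almost real closed, $\Gamma=6\Gamma$\\
convex, degree $\le d$ ($d\ge3$) & polyhedra or boxes & almost real closed, $\Gamma=(d-1)!\,\Gamma$\\
degree $\le d$ ($d\ge4$) & boxes & real closed\\
degree $\le d$ ($d\ge4$) & polyhedra & none\\
\hline
\end{tabular}
\end{center}

The first row is the theorem of~\cite{Plutenko}, and the last is a classical example. The three middle rows are the new results. Their positive part rests on a descent argument: a minimizer over the real closure is split into components of different orders of magnitude, and the components outside the field are shown not to affect the objective. Their negative part rests on a construction that turns a simple root of a polynomial of any degree into the minimizer of a strictly convex cubic. We also examine how far the decidability theorem of~\cite{Plutenko} extends to degree three.

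The proofs use the real cubic theorem of~\cite{ABS} and several standard devices: valuation bases, initial forms as in the Newton polygon method, and the replacement of powers of a variable by new variables.

\section{Preliminaries}

This section fixes notation and states the facts that we quote. We refer to~\cite{BPR} for real closed fields and to~\cite{EP} for valuations.

\subsection{Polyhedra and the Real Closure}

We write $\F$ for an LOF and $\RC$ for its real closure. By the usual bound on the roots of a polynomial, every element of $\RC$ is smaller than some element of $\F$.

A \emph{polyhedron} $P$ over $\F$ is given by a finite system $Ax\le b$ with entries in $\F$. For an ordered extension $\K$ of $\F$, we write $P(\K)$ for the solution set in $\K^n$. A \emph{box} is a polyhedron given by $l_i\le x_i\le u_i$, with $l_i<u_i$ for $i=1,\dots,n$. A \emph{cubic} is a polynomial of degree at most three.

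We call $f\in\F[x_1,\dots,x_n]$ \emph{(strictly) convex on $P$} if it is (strictly) convex on $P(\RC)$. With this convention, convexity does not change when the ground field is enlarged. No convexity is required outside $P$.

\begin{proposition}[Attainment over Real Closed Fields]\label{prop:rcf}
Let $f$ be a polynomial that is bounded from below on $P(\RC)\neq\emptyset$. Suppose that $P(\RC)$ is bounded, or $f$ is a cubic, or $f$ is convex on $P$. Then $f$ attains its minimum on $P(\RC)$.
\end{proposition}

\begin{proof}
Once the degree and the size of $A$ are fixed, each assertion is a first-order sentence. By the Tarski--Seidenberg principle it suffices to work over $\R$. The first case is the Weierstrass theorem, and the second is the theorem of~\cite{ABS,Klatte}.

The third case is in~\cite{BK} when $f$ is convex on all of $\R^n$. We check that the usual recession argument needs convexity only on $P$, using induction on $n$ from the trivial case $n=0$. Fix $x_0\in P$. If $\{x\in P:f(x)\le f(x_0)\}$ is bounded, we are done. Otherwise this closed convex set contains a ray $x_0+\R_+u$ with $u\ne0$. For $x\in P$ and $\tau\ge0$, apply convexity to $(1-\lambda)x+\lambda(x_0+\lambda^{-1}\tau u)$ and let $\lambda\downarrow0$. This gives $x+\tau u\in P$ and $f(x+\tau u)\le f(x)$. The polynomial $\tau\mapsto f(x+\tau u)$ is thus bounded on $\R_+$, hence constant on $\R$. So $f$ is convex on the orthogonal projection of $P$ to $u^\perp$, and takes the same values there as on $P$. The inductive hypothesis applies to this projection.
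\end{proof}

\subsection{The Natural Valuation}

An element of an LOF $\K$ is \emph{finite} if its absolute value is bounded by an integer. The finite elements form a valuation ring $\OO_\K$. The \emph{standard part} $\st:\OO_\K\to\R$ is a ring homomorphism that preserves weak inequalities, and its kernel consists of the infinitesimals. Its image $k_\K\subseteq\R$ is the \emph{residue field}. If a polynomial $p$ has finite coefficients, $\bar p$ denotes the real polynomial obtained by applying $\st$ to them.

The \emph{value group} is $\Gamma_\K=\K^\times/\OO_\K^\times$, written additively, and the quotient map $v:\K^\times\to\Gamma_\K$ is the \emph{natural valuation}. The group is ordered so that $v(a)>v(b)$ exactly when $a/b$ is infinitesimal. In particular it is torsion-free. We call it \emph{$N$-divisible} if $\Gamma_\K=N\Gamma_\K$. Two facts will be used.

\begin{itemize}
\item[(V1)] A non-empty sum of non-zero elements with pairwise distinct values is non-zero, and has the sign of the term of least value.
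\item[(V2)] Call $\F$ \emph{henselian} if, for each monic $p\in\OO_\F[t]$, every simple root of $\bar p$ in $k_\F$ is the standard part of a root of $p$ in $\OO_\F$. If $\F$ is henselian and $\K$ is a finite ordered extension of $\F$, then
\[
[\K:\F]=(\Gamma_\K:\Gamma_\F)\,[k_\K:k_\F].
\]
\end{itemize}

Fact (V1) follows from the definitions. Fact (V2) is Ostrowski's theorem in residue characteristic zero~\cite[Secs.~3.3 and~4.1]{EP}.

\subsection{Almost Real Closed Fields}

The first term in the next definition comes from Delon and Farr\'e~\cite{DF}.

\begin{definition}[Almost Real Closed Field]
An LOF $\F$ is \emph{almost real closed} if it is henselian and $k_\F$ is real closed. An element $\theta\in\OO_\RC$ is a \emph{regular root over $\F$} if there is a monic $p\in\OO_\F[t]$ such that $p(\theta)=0$ and $\st(\theta)$ is a simple root of $\bar p$.
\end{definition}

\begin{lemma}[Root Criterion]\label{lem:roots}
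An LOF $\F$ is almost real closed if and only if it contains all regular roots over $\F$. In that case, $\Gamma_\F$ is $q$-divisible if and only if every positive element of $\F$ has a positive $q$-th root in $\F$.
\end{lemma}

\begin{proof}
Let $p\in\OO_\F[t]$ be monic, and let $\alpha\in\R$ be a simple root of $\bar p$. Choose rationals $r<\alpha<r'$ such that $\bar p$ has no other root in $[r,r']$. Then $p(r)p(r')<0$, so $p$ has a root $\theta\in\RC$ between $r$ and $r'$, and $\st(\theta)=\alpha$. A second root with standard part $\alpha$ would make $\alpha$ a multiple root of $\bar p$, so $\theta$ is unique.

Suppose $\F$ contains all such $\theta$. Then $\F$ is henselian. Lifting minimal polynomials shows that $k_\F$ contains every real number algebraic over it, so $k_\F$ is real closed. Conversely, if $\F$ is almost real closed, then $\alpha\in k_\F$. It lifts to a root of $p$ in $\F$, which equals $\theta$ by uniqueness.

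Existence of $q$-th roots clearly implies $q$-divisibility. Conversely, let $a>0$ and $v(a)=qv(c)$ with $c>0$. The positive root of $t^q-a/c^q$ is regular, so $a^{1/q}\in\F$.
\end{proof}

\begin{example}[Series Fields]\label{ex:series}
For an integer $N\ge1$, let
\[
\mathbb{S}_N=\bigcup_{j\ge0}\R\bigl(\!\bigl(\varepsilon^{1/N^j}\bigr)\!\bigr),
\]
ordered by the sign of the lowest coefficient. Its natural valuation is the order in $\varepsilon$. It is henselian, being an increasing union of complete discretely valued fields. Its residue field is $\R$ and its value group is $\Z[1/N]$. Thus $\mathbb{S}_N$ is almost real closed. It is not real closed, since $\varepsilon$ has no $q$-th root for primes $q\nmid N$.
\end{example}

\section{Valuation Decomposition of Minimizers}\label{sec:descent}

Our aim in this section is to move a minimizer from $\RC^n$ into $\F^n$. The obstruction turns out to be a real polynomial with a homogeneity property, so we study such polynomials first.

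Let $G$ be an abelian group and let $w_1,\dots,w_r\in G$ be \emph{distinct and non-zero}. Give the monomial $s^\nu=s_1^{\nu_1}\cdots s_r^{\nu_r}$ the \emph{weight} $\sum_i\nu_iw_i$. Call $\psi\in\R[s_1,\dots,s_r]$ \emph{isobaric} if $\psi(0)=0$ and all monomials occurring in $\psi$ have the same weight. We write $\one=(1,\dots,1)$ and $\R_+=[0,\infty)$.

\begin{lemma}[Isobaric Cubics]\label{lem:cubic}
Suppose $G$ has no element of order $2$ or $3$. Let $\psi$ be an isobaric cubic that is bounded from below on $\R_+^r$. Then all coefficients of $\psi$ are non-negative. In particular, if $\one$ minimizes $\psi$ on $\R_+^r$, then $\psi=0$.
\end{lemma}

\begin{proof}
Suppose a monomial $\mu$ has a negative coefficient. Set the variables not occurring in $\mu$ to zero. Call the remaining variables $x,y,z$, as far as needed, and their weights $a,b,c$. The cubes of two different variables cannot both occur, because $3a=3b$ implies $a=b$. Up to renaming there are four cases, and in each we show that $\psi$ is unbounded from below.

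\textbf{Case 1: $\mu=x^i$.} Another power $x^j$ with $1\le j\le3$ would give $a=0$ or $2a=0$. Hence $\psi$ is a negative multiple of $x^i$.

\textbf{Case 2: $\mu=x^2y$.} The monomial $x^3$ is absent because $a\ne b$, and $x^2$ is absent because $b\ne0$. So $\psi(x,1)$ is a quadratic with negative leading coefficient.

\textbf{Case 3: $\mu=xy$.} The monomials $x,y,x^2y,xy^2$ are absent because $a,b\ne0$. The monomials $x^2,y^2$ are absent because $a\neq b$. By symmetry we may assume that $x^3$ is absent. Then $\psi(x,1)$ is affine with negative slope.

\textbf{Case 4: $\mu=xyz$.} The monomial $x^2y$ is absent because $a\ne c$, and the other five monomials of this shape are absent for the same reason. We may again assume that $x^3$ is absent. The homogeneous part of degree three is then negative at $(x,1,1)$ for large $x$. So $\psi$ tends to $-\infty$ along the ray through such a point.

Finally, if $\one$ is a minimizer, the sum of the coefficients is $\psi(\one)\le\psi(0)=0$. All of them therefore vanish.
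\end{proof}

\begin{lemma}[Isobaric Convex Polynomials]\label{lem:isoconvex}
Suppose $G$ has no element of prime order $q\le d-1$. Let $\psi$ be isobaric, of degree at most $d$, and convex on $\R_+^r$. If $\one$ minimizes $\psi$ on $\R_+^r$, then $\psi=0$.
\end{lemma}

\begin{proof}
If the monomial $s_i$ occurs, then no power $s_i^j$ with $2\le j\le d$ occurs, because $(j-1)w_i\ne0$. In that case $\psi$ is linear on the $i$-th axis, and its slope is non-negative because $\psi$ is bounded from below. Hence $\nabla\psi(0)\ge0$, and convexity gives $\psi\ge0$ on $\R_+^r$.

Both $0$ and $\one$ are therefore minimizers. So $\psi(\tau\one)=0$ for $\tau\in[0,1]$, and hence for all $\tau$. For $s\in\R_+^r$ and $\tau\ge0$ we obtain
\[
0\le\psi(s+\tau\one)\le\tfrac12\psi(2s)+\tfrac12\psi(2\tau\one)=\tfrac12\psi(2s).
\]
Thus $\psi(s+\tau\one)$ does not depend on $\tau$, and $\sum_i\partial_i\psi=0$ identically. If $w$ is the common weight of the monomials of $\psi$, then those of $\partial_i\psi$ have weight $w-w_i$. These weights are distinct, so each $\partial_i\psi$ is zero. Since $\psi(0)=0$, we get $\psi=0$.
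\end{proof}

\begin{proposition}[Descent of Minimizers]\label{prop:descent}
Let $P$ be a polyhedron over $\F$ and let $f\in\F[x_1,\dots,x_n]$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\deg f\le2$;
\item[(ii)] $\deg f\le3$, and $\F$ is almost real closed with $6$-divisible value group;
\item[(iii)] $\deg f\le d$, $f$ is convex on $P$, and $\F$ is almost real closed with $(d-1)!$-divisible value group.
\end{enumerate}
If $f$ attains its minimum on $P(\RC)$, then that minimum is attained at a point of $P(\F)$.
\end{proposition}

\begin{proof}
Among the minimizers in $P(\RC)$, choose $x^*$ with the largest number of active constraints. We shall find $z_0\in\F^n$ with the following property.
\begin{itemize}
\item[$(*)$] Every constraint active at $x^*$ holds with equality at $z_0$, and $f(z_0+\tau(x^*-z_0))$ does not depend on $\tau\in\RC$.
\end{itemize}
This suffices. Indeed, suppose $z_0\notin P(\F)$, and move from $x^*$ towards $z_0$ up to the last feasible point. That point is a minimizer. All constraints active at $x^*$ are active there, and so is some constraint violated by $z_0$. This contradicts the choice of $x^*$. Hence $z_0\in P(\F)$, and $f(z_0)=f(x^*)$.

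\textbf{Case (i).} Let $A_Ix=b_I$ be the constraints active at $x^*$, and let $u_1,\dots,u_k\in\F^n$ be a basis of $\ker A_I$. The other constraints are strict at $x^*$, so $x^*$ solves
\[
A_Ix=b_I,\qquad u_j^T\nabla f(x)=0\quad(j=1,\dots,k).
\]
This is a linear system over $\F$, so it also has a solution $z_0\in\F^n$. The polynomial $f(z_0+\tau(x^*-z_0))$ has degree at most two and is stationary at $\tau=0$ and $\tau=1$. It is therefore constant, which proves $(*)$.

\textbf{Cases (ii) and (iii).} We proceed in three steps.

\textbf{Step 1: Decomposition.} Let $\K\subseteq\RC$ be the finite extension of $\F$ generated by the coordinates of $x^*$, and put $G=\Gamma_\K/\Gamma_\F$. The field $k_\K\subseteq\R$ is a finite extension of the real closed field $k_\F$, so the two coincide. By (V2), $[\K:\F]=|G|$.

If $\Gamma_\F$ is $q$-divisible for a prime $q$, then $G$ has no element of order $q$. Indeed, if $\delta\in\Gamma_\K$ and $q\delta\in\Gamma_\F$, then $q\delta=q\delta'$ for some $\delta'\in\Gamma_\F$, and so $\delta=\delta'$. Thus $G$ meets the hypothesis of Lemma~\ref{lem:cubic} in case (ii), and that of Lemma~\ref{lem:isoconvex} in case (iii).

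List the elements of $G$ as $0,w_1,\dots,w_r$, and choose $\pi_i\in\K^\times$ whose value represents $w_i$. By (V1), the elements $1,\pi_1,\dots,\pi_r$ are linearly independent over $\F$. They therefore form a basis of $\K$. Write
\[
x^*=z_0+\sum_{i=1}^r\pi_iz_i\quad(z_i\in\F^n),
\qquad\text{and put}\qquad
x(s)=z_0+\sum_{i=1}^rs_i\pi_iz_i.
\]

\textbf{Step 2: Rescaling preserves feasibility.} Write a constraint of $P$ as $\ell(x)\ge0$, with $\ell$ affine over $\F$. Then
\[
\ell(x(s))=\ell(z_0)+\sum_{i=1}^rs_i\pi_ic_i,\qquad c_i\in\F.
\]
For $s\in\Q_{>0}^r$, the values of the non-zero terms lie in distinct cosets of $\Gamma_\F$. Neither the value nor the sign of any term depends on $s$. By (V1), $\ell(x(s))$ has the same sign as $\ell(x(\one))=\ell(x^*)$. Hence
\begin{equation}\label{eq:feasible}
x(s)\in P(\RC)\qquad\text{for all }s\in\Q_{>0}^r.
\end{equation}
Moreover, $\ell(x^*)=0$ implies $\ell(z_0)=0$ by linear independence. This is the first half of $(*)$.

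\textbf{Step 3: Rescaling preserves the objective.} Since $f$ and the $z_i$ are defined over $\F$,
\[
\varphi(s):=f(x(s))-f(z_0)=\sum_{\nu\ne0}c_\nu\pi^\nu s^\nu,\qquad c_\nu\in\F.
\]
Suppose $\varphi\ne0$. Let $\rho$ be the largest of the elements $|c_\nu\pi^\nu|$, and put $\psi=\overline{\varphi/\rho}$. This is a non-zero real polynomial of degree at most $\deg f$. If $s^\nu$ occurs in $\psi$, then $v(c_\nu\pi^\nu)=v(\rho)$, so $\sum_i\nu_iw_i$ is the class of $v(\rho)$ in $G$. Thus $\psi$ is isobaric.

By~\eqref{eq:feasible}, $\varphi(s)\ge\varphi(\one)$ for all $s\in\Q_{>0}^r$. Taking standard parts and using continuity, we see that $\one$ minimizes $\psi$ on $\R_+^r$. In case (iii), $\varphi$ also satisfies the convexity inequality for points of $\Q_{>0}^r$ and rational coefficients, so $\psi$ is convex on $\R_+^r$ by the same reasoning. Lemma~\ref{lem:cubic} or Lemma~\ref{lem:isoconvex} now gives $\psi=0$, a contradiction.

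Hence $\varphi$ is the zero polynomial. Substituting $s=\tau\one$ yields the second half of $(*)$.
\end{proof}

\begin{corollary}[Transfer of Lower Bounds]\label{cor:transfer}
Assume (i), (ii) or (iii) of Proposition~\ref{prop:descent}. If $P(\F)\neq\emptyset$ and $f\ge c$ on $P(\F)$, then $f\ge c$ on $P(\RC)$, and some point of $P(\F)$ minimizes $f$ on $P(\RC)$.
\end{corollary}

\begin{proof}
Let $y\in P(\RC)$, and choose a box $B$ over $\F$ with $y\in B(\RC)$. By Propositions~\ref{prop:rcf} and~\ref{prop:descent}, the minimum of $f$ on $(P\cap B)(\RC)$ is attained at a point of $P(\F)$. So $f(y)\ge c$. Now that $f$ is known to be bounded from below on $P(\RC)$, the same two propositions apply to $P$ itself.
\end{proof}

\section{Existence of Minima in Every Degree}

\subsection{The Classification}

Corollary~\ref{cor:transfer} gives sufficient conditions for attainment. The two theorems below state that these conditions are also necessary. In both, the number of variables is arbitrary, and boundedness and attainment refer to points of $\F^n$.

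\begin{definition}[Attainment Properties]
An LOF $\F$ has property $\mathrm{E}_d$ if every polynomial over $\F$ of degree at most $d$ that is bounded from below on a non-empty polyhedron attains its minimum there. It has property $\mathrm{W}_d$ if every polynomial over $\F$ of degree at most $d$ attains its minimum on every box.
\end{definition}

Polynomials are bounded on boxes, so $\mathrm{E}_d$ implies $\mathrm{W}_d$.

\begin{theorem}[Classification by Degree]\label{thm:main}
Let $\F$ be a linearly ordered field.
\begin{enumerate}
\item $\F$ has $\mathrm{E}_2$ \textup{(Plutenko~\cite{Plutenko})}.
\item The following are equivalent:
\begin{enumerate}
\item $\F$ has $\mathrm{E}_3$;
\item $\F$ has $\mathrm{W}_3$;
\item $\F$ is almost real closed and $\Gamma_\F$ is $6$-divisible.
\end{enumerate}
\item Let $d\ge4$. Then $\F$ has $\mathrm{W}_d$ if and only if it is real closed, and $\F$ never has $\mathrm{E}_d$.
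\end{enumerate}
\end{theorem}

\begin{theorem}[Classification for Convex Objectives]\label{thm:convex}
Let $\F$ be a linearly ordered field and let $d\ge3$. The following are equivalent:
\begin{enumerate}
\item[(a)] every polynomial of degree at most $d$ that is convex and bounded from below on a non-empty polyhedron attains its minimum there;
\item[(b)] every polynomial of degree at most $d$ that is strictly convex on a box attains its minimum there;
\item[(c)] $\F$ is almost real closed and $\Gamma_\F$ is $(d-1)!$-divisible.
\end{enumerate}
\end{theorem}

\subsection{Supporting Lemmas}

To prove necessity we must obtain every regular root from a cubic program. The usual way of encoding equations, by summing the squares of quadratic residuals, has degree four and is not available. Instead we prescribe the gradient of a cubic along the moment curve
\[
\gamma(t)=(t,t^2,\dots,t^n).
\]
We begin by recording what attainment over $\F$ implies over $\RC$.

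\begin{lemma}[First-Order Condition]\label{lem:first}
Let $B$ be a box over $\F$, and let $x^*$ minimize $f\in\F[x_1,\dots,x_n]$ on $B(\F)$.
\begin{enumerate}
\item If $x^*$ is an interior point of $B$, then $\nabla f(x^*)=0$.
\item If $f$ is strictly convex on $B$ and has a stationary point $y^*\in B(\RC)$, then $x^*=y^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in B(\F)$ write $f(x^*+\tau(y-x^*))-f(x^*)=\sum_{j\ge1}c_j\tau^j$. If $c_1<0$, this is negative at $\tau=|c_1|/\sum_j|c_j|\in(0,1]$, which is impossible. Hence $\nabla f(x^*)^T(y-x^*)\ge0$, and the first assertion follows. The inequality is affine in $y$ and holds at the vertices of $B$, so it holds on $B(\RC)$. If $f$ is convex, $x^*$ therefore minimizes $f$ on $B(\RC)$. Under strict convexity, $y^*$ is the only such minimizer.
\end{proof}

\begin{lemma}[Gradients along the Moment Curve]\label{lem:gradients}
For $1\le i\le n$ and $0\le j\le n$ there is a cubic $C_{ij}\in\Q[x_1,\dots,x_n]$ with
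\[
(\nabla C_{ij})(\gamma(t))=t^je_i,
\]
where $e_1,\dots,e_n$ are the unit vectors.
\end{lemma}

\begin{proof}
Put $w=i+j$ and $h=\min(n,w)$, so that $i\le h\le w\le2h$. Set $x_0=1$ and $e_0=0$. Call $(a,b,c)\in\{0,\dots,h\}^3$ admissible if $a+b+c=w$. For an admissible triple,
\[
\nabla(x_ax_bx_c)(\gamma(t))=t^{w-a}e_a+t^{w-b}e_b+t^{w-c}e_c.
\]
It therefore suffices to show that the vectors $e_a+e_b+e_c$ span $\Q^h$. Equivalently, let $\lambda:\{0,\dots,h\}\to\Q$ satisfy $\lambda(0)=0$ and $\lambda(a)+\lambda(b)+\lambda(c)=0$ for all admissible triples. We must show that $\lambda=0$.

Put $\delta_a=\lambda(a+1)-\lambda(a)$ for $0\le a\le h-1$. Comparing the triples $(a+1,b,c)$ and $(a,b+1,c)$ gives
\[
\delta_a=\delta_b\qquad\text{whenever }0\le a,b\le h-1\text{ and }a+b\in J:=[w-1-h,\,w-1].
\]
The interval $J$ has length $h\ge1$ and contains $h-1$. So it also contains $h-2$ or $h$. For $0\le a\le h-2$ we obtain $\delta_a=\delta_{h-2-a}=\delta_{a+1}$ in the first case, and $\delta_a=\delta_{h-1-a}=\delta_{a+1}$ in the second. Thus $\lambda(a)=a\delta_0$. The admissible triple $(h,w-h,0)$ gives $w\delta_0=0$, so $\lambda=0$.
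\end{proof}

\begin{lemma}[A Real Cubic Attached to a Simple Root]\label{lem:model}
Let $p_0\in\R[t]$ be monic of degree $n+1\ge2$, with a simple real root $\alpha$. There is a cubic $g_0\in\R[x_1,\dots,x_n]$ such that $p_0$ divides every component of $(\nabla g_0)(\gamma(t))$ and the Hessian of $g_0$ at $\gamma(\alpha)$ is positive definite.
\end{lemma}

\begin{proof}
Write $p_0=(t-\alpha)q$, where $\deg q=n$ and $q(\alpha)\ne0$. The roots of $q$ may be complex or multiple. Use the coordinates $y=x-\gamma(\alpha)$, and for a polynomial $H(y)$ put $\widetilde H(t)=H(\gamma(t)-\gamma(\alpha))$.

The map $L\mapsto\widetilde L$ identifies the linear forms in $y$ with the polynomials of degree at most $n$ that vanish at $\alpha$. No non-zero polynomial of this kind is divisible by $q$. By counting dimensions, every element of the algebra $\mathcal{A}=\R[t]/(q)$ is therefore represented by $\widetilde L$ for some linear form $L$.

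Let $\ell$ be the linear form with $\widetilde\ell=1-q/q(\alpha)$. For small real $\eta>0$, the element $1-\eta\sum_i\widetilde y_i^{\,2}$ is a square in $\mathcal{A}$, because the binomial series for its square root converges in this finite-dimensional algebra. Choose a linear form $L$ representing a square root, and put
\[
Q=\eta\sum_{i=1}^ny_i^2+L^2,\qquad g_0=(1-\ell)Q+\tfrac13\ell^3.
\]
The form $Q$ is positive definite, and $\widetilde Q\equiv\widetilde\ell\equiv1\pmod q$. We have
\[
\nabla g_0=(1-\ell)\nabla Q+(\ell^2-Q)\nabla\ell.
\]
Along the moment curve, the right-hand side is divisible by $q$. It also vanishes at $t=\alpha$, where $y=0$. Hence it is divisible by $p_0$. Finally, $g_0-Q$ is homogeneous of degree three in $y$, so $g_0$ and $Q$ have the same Hessian at $y=0$.
\end{proof}

The coefficients of $g_0$ depend on $\alpha$. The next lemma replaces them by elements of $\F$ while keeping the stationary point exact.

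\begin{lemma}[Regular Roots as Minimizers]\label{lem:encode}
Let $p\in\OO_\F[t]$ be monic of degree $n+1\ge2$. Let $\theta\in\OO_\RC$ be a root of $p$ such that $\alpha=\st(\theta)$ is a simple root of $\bar p$. There are a cubic $f\in\F[x_1,\dots,x_n]$ and a box $B$ with rational vertices such that $f$ is strictly convex on $B$, $\gamma(\theta)\in B(\RC)$, and $\nabla f(\gamma(\theta))=0$.
\end{lemma}

\begin{proof}
For a cubic $g$, let $\sum_{j=0}^nr_{ij}t^j$ be the remainder of $(\partial_ig)(\gamma(t))$ on division by $p$. With $C_{ij}$ from Lemma~\ref{lem:gradients}, define the cubic
\[
T(g,p)=g-\sum_{i=1}^n\sum_{j=0}^nr_{ij}C_{ij}.
\]
By construction, $p$ divides every component of $(\nabla T(g,p))(\gamma(t))$. This definition makes sense over any field of characteristic zero. Since $p$ is monic, the coefficients of $T(g,p)$ are fixed polynomials over $\Q$ in the coefficients of $g$ and $p$.

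Apply Lemma~\ref{lem:model} to $\bar p$ and $\alpha$. The resulting cubic satisfies $T(g_0,\bar p)=g_0$. By continuity, there is a \emph{rational} cubic $g$ near $g_0$ for which $T(g,\bar p)$ has a positive definite Hessian at $\gamma(\alpha)$. Choose a box $B$ with rational vertices, having $\gamma(\alpha)$ in its interior, such that this Hessian is positive definite on all of $B(\R)$.

Put $f=T(g,p)$. Its coefficients lie in $\OO_\F$, and $\bar f=T(g,\bar p)$. For $x\in B(\RC)$ we have $\st(x)\in B(\R)$, so the leading principal minors of $\nabla^2f(x)$ have positive standard parts. Hence $\nabla^2f$ is positive definite on $B(\RC)$, and $f$ is strictly convex on $B$. The point $\gamma(\theta)$ lies in $B(\RC)$ because its standard part is interior to $B(\R)$. Finally, $p(\theta)=0$ gives $\nabla f(\gamma(\theta))=0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:convex}}

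We prove the convex theorem first, since the other proof uses it.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Corollary~\ref{cor:transfer} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. Assume (b).

Let $\theta$ be a regular root over $\F$, with polynomial $p$. If $\deg p=1$, then $\theta\in\F$. Otherwise take $f$ and $B$ from Lemma~\ref{lem:encode}. By (b), $f$ has a minimizer on $B(\F)$. By Lemma~\ref{lem:first} this minimizer is $\gamma(\theta)$, so again $\theta\in\F$. Lemma~\ref{lem:roots} shows that $\F$ is almost real closed.

Now let $2\le q\le d-1$ and let $a\in\F$ be positive. The polynomial $x^{q+1}-(q+1)ax$ is strictly convex on $[0,1+a]$ and is stationary at the point $a^{1/q}$ of that interval. By (b) and Lemma~\ref{lem:first}, $a^{1/q}\in\F$. Hence $\Gamma_\F$ is $(d-1)!$-divisible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Degree two.} This is case (i) of Corollary~\ref{cor:transfer}.

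\textbf{Degree three.} Case (ii) of Corollary~\ref{cor:transfer} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. Assume (b). By Theorem~\ref{thm:convex} with $d=3$, the field $\F$ is almost real closed and $\Gamma_\F$ is $2$-divisible. It remains to find a cube root of each positive $a\in\F$. Passing to $1/a$ if necessary, assume $a\ge1$, and consider
\[
f(x,y)=x^3+ay^3-3xy\qquad\text{on }[0,3]^2.
\]
This function is negative at $x=y=1/(1+a)$. So at a minimizer $(x,y)$ we have $f<0$, and hence $x,y>0$. With $u=\max(x,y)$,
\[
u^3\le x^3+ay^3<3xy\le3u^2,
\]
so $u<3$. The minimizer is therefore interior. Lemma~\ref{lem:first} gives $x^2=y$ and $ay^2=x$, whence $a=x^{-3}$.

\textbf{Degree at least four.} The classical example $x^2+(xy-1)^2$ is positive on $\F^2$ and takes the value $\tau^2$ at $(\tau,1/\tau)$ for every $\tau\ne0$. It has no minimum, so $\mathrm{E}_d$ fails. Real closed fields have $\mathrm{W}_d$ by Proposition~\ref{prop:rcf}.

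Conversely, assume $\mathrm{W}_4$. Then $\F$ is almost real closed by part~2. We show that $\Gamma_\F$ is divisible. Fix an integer $q\ge2$ and $a\in\F$ with $0<a<1$. Put $g(\sigma)=\sigma^{q+1}-(q+1)a\sigma$ and
\[
f(x)=x_{q+1}-(q+1)ax_1+\frac{q}{a^2}\sum_{i=1}^q(x_{i+1}-x_1x_i)^2.
\]
Let $x^*$ minimize $f$ on the box $[0,1]^{q+1}$ in $\F^{q+1}$. Put $\tau=x_1^*$ and $\eta_i=x_{i+1}^*-\tau x_i^*$. Since $0\le\tau\le1$, we have $|x_{q+1}^*-\tau^{q+1}|\le\sum_i|\eta_i|$. For every $\sigma\in\F$ with $0\le\sigma\le1$, it follows that
\begin{equation}\label{eq:penalty}
g(\sigma)=f(\sigma,\dots,\sigma^{q+1})\ge f(x^*)
\ge g(\tau)+\sum_{i=1}^q\Bigl(\frac{q\eta_i^2}{a^2}-|\eta_i|\Bigr)
\ge g(\tau)-\frac{a^2}{4}.
\end{equation}
Taking $\sigma=a$ and using $g(a)\le-qa^2$, we get $g(\tau)\le-a^2$. In particular $0<\tau^q/a<q+1$.

Suppose $\tau^q/a$ is infinitesimal. Then $\tau$ is infinitesimal, so $2\tau\le1$, and $g(2\tau)/g(\tau)$ has standard part $2$. Hence
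\[
g(2\tau)<\tfrac32g(\tau)\le g(\tau)-\tfrac12a^2,
\]
which contradicts~\eqref{eq:penalty}. So $\tau^q/a$ is a unit of $\OO_\F$, that is, $v(a)=qv(\tau)$. Thus $\Gamma_\F$ is divisible.

For a finite extension $\K\subseteq\RC$ of $\F$, Step~1 in the proof of Proposition~\ref{prop:descent} now shows that $[\K:\F]$ is the order of a finite group with no element of prime order. Therefore $\K=\F$, and $\F=\RC$.
\end{proof}

\subsection{Location of the Minimizers}

Theorem~\ref{thm:main} also tells us what must be adjoined to an arbitrary LOF in order to solve cubic programs.

\begin{corollary}[Least Extension with Cubic Attainment]\label{cor:closure}
Let $\F$ be any LOF. Let $\F'$ be the smallest subfield of $\RC$ that contains $\F$ and is closed under taking regular roots and square and cube roots of positive elements. Then $\F'$ is the smallest field between $\F$ and $\RC$ with property $\mathrm{E}_3$. Every cubic program over $\F$ with a minimizer over $\RC$ has one with coordinates in $\F'$.
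\end{corollary}

\begin{proof}
The closure conditions are preserved under intersections, so $\F'$ exists. By Lemma~\ref{lem:roots} and Theorem~\ref{thm:main}, they are equivalent to $\mathrm{E}_3$. The last assertion is Proposition~\ref{prop:descent} applied over $\F'$.
\end{proof}

\begin{corollary}[Real Cubic Programs]\label{cor:real}
\leavevmode
\begin{enumerate}
\item Let $\alpha$ be a real algebraic number of degree $n+1\ge2$. There are a rational box in $\R^n$ and a rational cubic, strictly convex on that box, whose unique minimizer there is $(\alpha,\alpha^2,\dots,\alpha^n)$.
\item Let the coefficients of a cubic and of a system $Ax\le b$ be real rational functions of a parameter $\varepsilon$. Suppose the program is feasible and bounded from below for all small $\varepsilon>0$. Then there is $j\ge0$ such that, for all small $\varepsilon>0$, the optimal value and the coordinates of some minimizer are given by convergent Laurent series in $\varepsilon^{1/6^j}$.
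\end{enumerate}
\end{corollary}

\begin{proof}
For part~1, apply Lemma~\ref{lem:encode} over $\Q$ to the minimal polynomial of $\alpha$.

For part~2, let $\RC$ be the field of real Puiseux series algebraic over $\R(\varepsilon)$. It is the real closure of $\R(\varepsilon)$, and its elements converge for small $\varepsilon>0$. By quantifier elimination, a first-order statement with parameters in $\RC$ holds in $\RC$ exactly when it holds in $\R$ for all small $\varepsilon>0$; see~\cite[Chs.~2 and~3]{BPR}. The program is thus feasible and bounded from below over $\RC$, and it has a minimizer there by Proposition~\ref{prop:rcf}.

By Example~\ref{ex:series} and Lemma~\ref{lem:roots}, the field $\mathbb{S}_6\cap\RC$ satisfies the closure conditions of Corollary~\ref{cor:closure}. So some minimizer over $\RC$ has its coordinates in this field, and the optimal value lies there too. Being a minimizer is a first-order statement, so these series give a real minimizer for all small $\varepsilon>0$.
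\end{proof}

\section{Algorithmic Decidability for Cubic Programs}

A BSS machine over $\F$ has finitely many constants from $\F$ and performs field operations and comparisons at unit cost~\cite{BSS}. The algorithm of~\cite{Plutenko} decides in this model whether a quadratic program over an arbitrary LOF is \emph{Infeasible}, \emph{Unbounded} or \emph{Optimal}. For cubic programs, whether this can be done depends on the field.

\subsection{Fields with Cubic Attainment}

Corollary~\ref{cor:transfer} makes the known decision methods for real closed fields applicable.

\begin{theorem}[Decidability of the Status]\label{thm:decide}
There is a BSS algorithm that, over every LOF with property $\mathrm{E}_3$, determines the status of a cubic program with $n$ variables and $m$ constraints in $(m+2)^{O(n)}$ operations. For quadratic programs the same algorithm is correct over every LOF.
\end{theorem}

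\begin{proof}
Proposition~\ref{prop:descent} with $f=0$ shows that $P(\F)$ is empty exactly when $P(\RC)$ is. By Theorem~\ref{thm:main} and Corollary~\ref{cor:transfer}, a feasible program of either kind is bounded from below over $\F$ exactly when it is so over $\RC$, and it then has a minimizer in $P(\F)$. It therefore suffices to decide over $\RC$ the sentences
\[
\exists x\ (Ax\le b),\qquad \exists c\ \forall x\ (Ax\le b\Rightarrow f(x)\ge c).
\]
The general decision algorithm of~\cite[Ch.~14]{BPR} decides a sentence with two quantifier blocks of sizes $k_1,k_2\ge1$, involving $s$ polynomials of degree at most $D\ge2$, in $s^{(k_1+1)(k_2+1)}D^{O(k_1k_2)}$ arithmetic operations and sign tests. These take place in the ordered domain generated by the coefficients, hence in $\F$. Take $k_1=1$, $k_2=n$, $s=m+1$ and $D=3$.
\end{proof}

\subsection{General Ordered Fields}

Without a hypothesis on $\F$, a cubic can be bounded from below on $P(\F)$ and unbounded on $P(\RC)$. A machine cannot always detect this.

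\begin{theorem}[Undecidability of Boundedness]\label{thm:undecidable}
Order $\F=\Q(\varepsilon_1,\varepsilon_2,\dots)$ so that each indeterminate $\varepsilon_{j+1}$ is positive and smaller than every positive element of $\F_j=\Q(\varepsilon_1,\dots,\varepsilon_j)$. No BSS machine over $\F$ decides whether a cubic form in three variables is bounded from below on the non-negative orthant.
\end{theorem}

\begin{proof}
For $a>0$ consider
\[
h_a(x,y,z)=x^3+ay^3+a^2z^3-4axyz.
\]
If $a=c^3$, then $h_a(1,c^{-1},c^{-2})=-1$, and $h_a$ is unbounded from below by homogeneity.

Suppose instead that $v(a)\notin3\Gamma_\F$. For $x,y,z>0$, the values of the three positive terms are distinct modulo $3\Gamma_\F$. The value of $4axyz$ is their mean, so it exceeds the least of them. Hence $h_a(x,y,z)>0$. Clearly $h_a\ge0$ at points of the orthant with $xyz=0$. So $h_a$ is bounded from below.

Distinct monomials in the $\varepsilon_j$ have distinct values, so $\Gamma_\F$ is the free abelian group on the $v(\varepsilon_j)$. Given a machine, choose $j$ such that its constants lie in $\F_j$, and put $\varepsilon=\varepsilon_{j+1}$. Then $h_\varepsilon$ is bounded from below and $h_{\varepsilon^3}$ is not. However, $\varepsilon\mapsto\varepsilon^3$ defines an order-preserving field embedding of $\F_j(\varepsilon)$ into itself that fixes $\F_j$. The machine therefore follows the same branches on both inputs and gives the same answer.
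\end{proof}

\section{Results and Discussion}

Theorems~\ref{thm:main} and~\ref{thm:convex} make the generalized Eaves' theorem of~\cite{Plutenko} the first level of a strict hierarchy, and the fields of Example~\ref{ex:series} separate the levels. Over $\mathbb{S}_1=\R(\!(\varepsilon)\!)$, attainment holds for quadratics and fails for convex cubics. Over $\mathbb{S}_2$ it holds for convex cubics and fails for general cubics. Over $\mathbb{S}_6$ it holds for all cubics and for convex polynomials of degree at most five, but some quartic has no minimum on a box.

The distinctions above degree two appear only in non-Archimedean fields. An Archimedean field is isomorphic to its residue field, so for such a field attainment for strictly convex cubics on boxes already forces real closedness.

The non-Archimedean case nevertheless says something about real programs. By Corollary~\ref{cor:real}, each individual number $a^{1/5}$ with $a\in\Q$ is a coordinate of the minimizer of a rational cubic program. Yet no family of cubic programs with data rational in $\varepsilon$ has optimal value asymptotic to $\varepsilon^{1/5}$, however many variables and constraints it uses. Both of the permitted primes do occur. On the non-negative orthant, $x^3-3\varepsilon x$ has the unique minimizer $\varepsilon^{1/2}$, and $x^3+\varepsilon^{-1}y^3-3xy$ has the unique minimizer $(\varepsilon^{1/3},\varepsilon^{2/3})$.

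Our necessity proofs use arbitrarily many variables, since Lemma~\ref{lem:encode} spends $n$ variables on a polynomial of degree $n+1$. We do not classify the fields with attainment when both the degree and the number of variables are fixed.

\section{Conclusions}

For each degree we have given a necessary and sufficient condition on a linearly ordered field for polynomial programs that are bounded from below to have optimal solutions, for both general and convex objectives. Cubic attainment holds precisely over the almost real closed fields with $6$-divisible value group, a class strictly larger than the real closed fields. On this class the status of a cubic program can be decided by field operations and comparisons, whereas over general ordered fields it cannot.

\begin{thebibliography}{99}

\bibitem{AZ} Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Adv. Math. \textbf{397}, 108119 (2022)

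\bibitem{ABS} Andronov, V.G., Belousov, E.G., Shironin, V.M.: On solvability of the problem of polynomial programming (in Russian). Izv. Akad. Nauk SSSR, Tekhn. Kibernet. no.~4, 194--197 (1982)

\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

\bibitem{BK} Belousov, E.G., Klatte, D.: A Frank--Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. \textbf{22}, 37--48 (2002)

\bibitem{BDH} Bienstock, D., Del Pia, A., Hildebrand, R.: Complexity, exactness, and rationality in polynomial optimization. Math. Program. \textbf{197}, 661--692 (2023)

\bibitem{BSS} Blum, L., Shub, M., Smale, S.: On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines. Bull. Amer. Math. Soc. \textbf{21}, 1--46 (1989)

\bibitem{BCP} Brown, R., Craven, T.C., Pelling, M.J.: Ordered fields satisfying Rolle's theorem. Illinois J. Math. \textbf{30}, 66--78 (1986)

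\bibitem{DF} Delon, F., Farr\'e, R.: Some model theory for almost real closed fields. J. Symbolic Logic \textbf{61}, 1121--1152 (1996)

\bibitem{DS} Del Pia, A., Sommerfeld, B.: Frank--Wolfe theorems for mixed integer quadratic optimization. arXiv:2611.15055 (2026)

\bibitem{Eaves} Eaves, B.C.: On quadratic programming. Management Sci. \textbf{17}, 698--711 (1971)

\bibitem{EP} Engler, A.J., Prestel, A.: Valued Fields. Springer, Berlin (2005)

\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. \textbf{3}, 95--110 (1956)

\bibitem{Gamboa} Gamboa, J.M.: Some new results on ordered fields. J. Algebra \textbf{110}, 1--12 (1987)

\bibitem{Klatte} Klatte, D.: On a Frank--Wolfe type theorem in cubic optimization. Optimization \textbf{68}, 539--547 (2019)

\bibitem{LLP} Lee, J.H., Li, X., Pham, T.-S.: An extension of the Frank--Wolfe theorem. arXiv:2612.08692 (2026)

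\bibitem{Plutenko} Plutenko, D.O.: Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions. arXiv:2601.17969 (2026)

\end{thebibliography}

\end{document}
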